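# A short proof that the assignment problem of the Capacitated Rank Pricing Problem with envy is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Capacitated Rank Pricing Problem (CRPP) with envy, one pricing may admit feasible assignments with different revenues. Domínguez, Labbé and Marín state that deciding whether some feasible assignment has revenue exactly $T$ is NP-complete, even if every product has one copy and price 1. We prove this statement by a direct reduction from Clique. One implication writes down an assignment, and the other counts the customers who buy nothing. No result on matchings is needed. We also explain why the exact target matters: the maximum revenue can be found in polynomial time under a common price, whereas with prices 1 and 2 it is NP-hard to compute, even with one copy of each product.

*Keywords:* Rank Pricing Problem, Ranking-based Consumer Models, House Allocation, Computational Complexity, Clique

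## 1 Introduction

A company with limited stock has to decide both what to charge and whom to serve. When customers choose according to a ranking, the second decision affects the revenue, because a customer who finds a product sold out moves down his list and may end up buying nothing.

Rusmevichientong et al. [9] study multi-product pricing for unit-demand customers with ranked lists. Domínguez et al. [5] add limited supply and product-dependent reservation prices, obtaining the Capacitated Rank Pricing Problem (CRPP). In its version with envy, a customer may be denied an affordable product that he prefers, provided that it is sold out. Their complexity result [5, Proposition 2.2] concerns the problem that remains once the prices are fixed. It states that deciding whether a feasible assignment of revenue exactly $T$ exists is NP-complete, even with one copy of each product and all prices equal to 1. Their argument relies on a hardness theorem of Manlove et al. [8] for stable marriage with ties and incomplete lists. It has a gap, which we describe in Remark 3.2.

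The statement itself is correct, and it can be assembled from results on house allocation. With single copies, the feasible assignments are the maximal trade-in-free matchings, whose sizes are those of the Pareto optimal matchings. Abraham et al. [1] show that finding a smallest Pareto optimal matching is NP-hard, starting from the minimum maximal matching problem. They also prove an interpolation theorem: every size between the smallest and the largest is attained. This turns a bound on the size into an exact target.

The simplest earlier arguments that we know start from Vertex Cover or Independent Set. They are due to Cechlárová et al. [4] (see the account in [2, Section 1.3]) and to Asinowski et al. [2, Theorem 15]. The latter replace each edge $e=uv$ by two customers with lists $(e,u)$ and $(e,v)$, so that the vertices sold form a vertex cover. A many-one reduction to the exact question must also show that the prescribed number of vertices can actually be sold. This follows from the interpolation theorem, or from the argument of [2], which realizes a given cover by orienting the graph along a spanning tree and then modifying the orientation.

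In this paper, we give a reduction in which that step is absent. It has no edge gadgets, and a clique yields an assignment of revenue exactly $T$ at once. The converse uses a single fact: if a customer buys nothing, his whole list is sold out. The only result quoted in the proof is the NP-completeness of Clique. Our lists are long, whereas those of [2, 4] have length two, but the statement of [5] places no restriction on their length.

Detecting a clique as $\binom r2$ edges on $r$ vertices is a standard device. The closest use that we know is by Madathil et al. [7, Theorem 4.7], who take vertex agents, edge agents, vertex houses and dummy houses to show that minimizing the number of envious agents is NP-hard. Their dummy houses are valued by nobody. Our filler products head every list, so any customer can be satisfied with one of them.

Section 2 sets out the problem and contains the whole proof. Section 3, which that proof does not use, deals with revenue maximization. Section 4 concludes.

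## 2 Notation and problem description

Let $K$ be the set of customers and $I$ the set of products. Product $i$ has $c_i$ copies and a fixed positive price. Customer $k$ has a strictly ordered list $I^k\subseteq I$, written from best to worst, and a reservation price for each product in it. Since the prices are fixed, we delete from each list the products priced above the corresponding reservation price.

An *assignment* gives each customer at most one product of his list, and gives each product $i$ to at most $c_i$ customers. Its *revenue* is the sum of the prices paid. A product is *sold out* if all its copies are assigned. A customer who receives nothing is *unserved*, and he prefers every product of his list to this outcome. The assignment is *feasible* if

$$\text{every product that a customer prefers to his outcome is sold out.} \tag{1}$$

This is the preference constraint (1i) of [5] with the prices fixed.

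**Example 2.1.** *Table 1 shows eight customers and six products, each with one copy and price 1. The marked assignment is feasible and has revenue 5: the only unsold product is $d$, and nobody prefers it to his outcome. If instead the four customers on the left buy $a,b,c,d$ and two customers on the right buy $f_1,f_2$, everything is sold, and we obtain a feasible assignment of revenue 6.*

| Customer | List | Customer | List |
|---|---|---|---|
| $k_a$ | $f_1,f_2,a^*,b,c,d$ | $k_{ab}$ | $f_1,f_2,a,b$ |
| $k_b$ | $f_1,f_2,b^*,a,c,d$ | $k_{ac}$ | $f_1,f_2,a,c$ |
| $k_c$ | $f_1,f_2,c^*,a,b,d$ | $k_{bc}$ | $f_1,f_2,b,c$ |
| $k_d$ | $f_1^*,f_2,d,a,b,c$ | $k_{cd}$ | $f_1,f_2^*,c,d$ |

Table 1: A feasible assignment, with purchases marked by an asterisk

### 2.1 Complexity of the assignment problem

The decision problem of [5] is the following.

*Name*: Non envy-free assignment of the CRPP.

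*Instance*: Customers, products, numbers of copies, strict lists and integer reservation prices as above, one price common to all products, and a positive integer $T$.

*Question*: Is there a feasible assignment whose revenue is exactly $T$?

We use Karp's theorem [6] that Clique is NP-complete. In this problem, we are given a simple graph $G=(V,E)$ and an integer $r$, and we ask whether $G$ has $r$ pairwise adjacent vertices. We may assume that $2\le r<|V|$ and $\binom r2\le |E|$, since all other instances are decided by inspection.

**Proposition 2.2.** *The non envy-free assignment of the CRPP is NP-complete, and it remains so when every product has one copy and price 1.*

*Proof.* The revenue of an assignment and condition (1) can be checked in polynomial time, so the problem is in NP.

Given an instance $(G,r)$ of Clique, put
$$q=\binom r2,\qquad T=|V|+|E|-q.$$
Note that $T\ge|V|>r$. The products are the vertices of $G$ and a set $F$ of $T-r$ *fillers*, taken in a fixed order. There is one customer for each vertex and one for each edge, $T+q$ in all, with lists
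$$
\begin{aligned}
k_v:&\quad F,\ v,\ \text{the other vertices in any order} && (v\in V),\\
k_{uv}:&\quad F,\ u,\ v && (uv\in E).
\end{aligned}
$$
All numbers of copies, prices and reservation prices are 1. The construction takes polynomial time. We show that $G$ has a clique of size $r$ if and only if some feasible assignment has revenue $T$.

Let $C$ be a clique of size $r$. Sell each $v\in C$ to $k_v$, leave the customers of the $q$ edges inside $C$ unserved, and sell the fillers to the other $T-r$ customers. The revenue is $T$. A buyer prefers only fillers to his purchase, and an unserved customer lists only products of $F\cup C$. All these products are sold, so (1) holds.

Conversely, take a feasible assignment of revenue $T$. Exactly $q\ge1$ customers are unserved, and by (1) their lists are sold out. In particular, all $T-r$ fillers are sold, so the set $C$ of vertices sold has size $r$. Each $k_v$ is served, because he lists all of $V$ and $r<|V|$. The unserved customers therefore correspond to $\binom r2$ distinct edges with both ends in $C$. Hence $C$ is a clique. $\square$

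Example 2.1 is the instance obtained for $r=3$ from the triangle $abc$ with the additional edge $cd$.

## 3 Assignments of maximum revenue

In Proposition 2.2, revenue exactly $T$ cannot be replaced by revenue at least $T$, unless P = NP. This follows from an argument of Abraham et al. [1], which we repeat with capacities.

**Proposition 3.1.** *If all products have the same price, a feasible assignment of maximum revenue can be found in polynomial time.*

*Proof.* Ignoring (1), compute by maximum flow an assignment that serves as many customers as possible. While some customer prefers to his outcome a product that is not sold out, move him to that product. A move never reduces the number of customers served. It improves the outcome of one customer and changes no other, so there are at most $\sum_{k\in K}|I^k|$ moves. The final assignment satisfies (1) and serves the largest possible number of customers. $\square$

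**Remark 3.2.** The proof in [5] starts from the problem of finding a largest weakly stable matching, and it assumes that the men have strict lists and that the list of every woman is a single tie of two men. In such an instance, only an unmatched woman can belong to a blocking pair. Weak stability is then precisely condition (1), with men as customers and women as single-copy products. By Proposition 3.1, a largest weakly stable matching of such an instance can be found in polynomial time. The hardness theorem quoted from [8] also allows women with strict preferences, and the reduction does not cover them. The proof of Proposition 2.2 above thus also closes this gap.

With two prices, maximization is hard. Related results for Pareto optimal matchings are given by Saban and Sethuraman [10], Asinowski et al. [2] and Biró and Gudmundsson [3]. Here it suffices to append common products to all the lists, a device also used in [2, Section 1.4].

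**Proposition 3.3.** *For fixed prices, deciding whether some feasible assignment has revenue at least a given integer is NP-complete, even if every product has one copy and price 1 or 2.*

*Proof.* Membership in NP is as before. Take an instance built in the proof of Proposition 2.2, so that $|K|=T+q$. Append to every list a set $Z$ of $q$ new products in a fixed order, each with one copy and with price and reservation prices equal to 2. We ask for revenue at least $|K|+q$.

A feasible assignment of revenue $T$ in the original instance leaves $q$ customers unserved. Selling $Z$ to them preserves (1) and gives revenue $T+2q=|K|+q$.

Conversely, the revenue in the new instance is the number of customers served plus the number of products of $Z$ sold. If a feasible assignment reaches $|K|+q$, then every customer is served and all of $Z$ is sold. By (1), the original list of each buyer of a product of $Z$ is sold out. Deleting $Z$ therefore leaves a feasible assignment of the original instance, with revenue $|K|-q=T$. $\square$

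## 4 Conclusions

We proved, by a counting reduction from Clique, that attaining an exact revenue in the assignment problem of the CRPP with envy is NP-complete, even with single copies and unit prices. Maximizing the revenue for a fixed pricing is polynomial under a common price and NP-hard with prices 1 and 2. The conclusion of [5] that the assignment is difficult even after the prices have been set therefore stands, with the proviso that the maximization version needs more than one price.

A possible line of further work is to identify other pricings for which the best assignment can be computed efficiently, and to exploit them within the branch-and-cut methods of [5].
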